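# A SIMPLER PROOF OF THE MAXIMAL DEVIATION THEOREM IN WICKSELL'S PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The confidence bands of Wojdyła and Szkutnik (2018) in Wicksell's problem rest on a Gumbel limit theorem for the maximal deviation of a kernel-type estimator. We give a simpler proof of that theorem, under the same bandwidth conditions, $h\to0$ and $nh/(\log n)^3\to\infty$, and under weaker regularity conditions on the kernel and the density. The Komlós–Major–Tusnády approximation and the chain of intermediate processes are replaced with one elementary coupling of independent Poisson counts, which is proved in full. The only substantial result quoted is the classical limit theorem for the maximum of a stationary Gaussian process, which the original proof also quotes. A misprint in the centering constant is corrected.

*Key words and phrases:* Confidence bands, Gumbel limit, kernel methods, Poissonization, quantile coupling, stereology.

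## 1. Introduction

Suppose that balls of random sizes are scattered in an opaque body, and that only their circular profiles on a plane section can be measured. Wicksell (1925) asked how to recover the size distribution of the balls. If the squared radii of the balls have a density $f$ on $[0,1]$, and $m$ is the mean radius, then the squared radii of the profiles have the density

$$g(y)=\frac1{2m}\int_y^\infty (x-y)^{-1/2}f(x)\,dx,\quad y\ge0. \tag{1.1}$$

Taylor (1983) and Hall and Smith (1988) studied a kernel-type estimator of $f$, and Wojdyła and Szkutnik (2018), henceforth WS, built uniform confidence bands around it. Their Theorem 1 gives a Gumbel limit for the maximal standardized deviation of the estimator from its mean.

Theorems of this type are usually proved as in Bickel and Rosenblatt (1973): the deviation is approximated with a stationary Gaussian process, whose extremes are classical. The work lies in the approximation, because its error must be $o_p(\{\log(1/h)\}^{-1/2})$, where $h$ is the bandwidth. To our knowledge, all proofs that reach the condition $nh/(\log n)^3\to\infty$ rely on the dyadic construction of Komlós, Major and Tusnády (1975), henceforth KMT; see, e.g., Rio (1994) and Giné, Koltchinskii and Sakhanenko (2004). WS follow Bissantz et al. (2007). They apply the KMT theorem, integrate by parts, and pass through four Gaussian processes, with the last comparison proved in a supplement.

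The univariate step of the KMT construction has been simplified (Carter and Pollard (2004); Krishnapur (2020)), but the dyadic scheme remains. Chernozhukov, Chetverikov and Kato (2014, Proposition 3.1) avoid that scheme by using Stein's method. Their error bound, however, contains the term $(nh)^{-1/6}\log n$, which for polynomially small $h$ leads to the stronger condition $nh/(\log n)^9\to\infty$.

The purpose of this paper is to show that one scale suffices. With a Poisson sample size, the counts in cells of width $\delta h$ are independent, and each can be coupled with a normal variable up to an error of order one. Making the kernel constant on the cells costs a variance of order $\delta^2$. The coupling errors are centered and independent, so together they cost a variance of order $1/(nh\delta)$. For $\delta=(nh)^{-1/3}$, both costs equal $(nh)^{-2/3}$, and this is small enough under exactly the bandwidth conditions of WS.

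The ingredients have a history. Poissonization of density estimators appears in Rosenblatt (1975), and blockwise quantile coupling in Csörgő and Révész (1975). The closest constructions known to us are the multiscale ones of Brown et al. (2004) and of Lachièze-Rey and Muirhead (2021), which relate Poisson processes to white noise. Our Lemma 1 is a Poisson analogue of Tusnády's inequality, and sharper comparisons of Poisson and normal tails are known (Short (2013); Harremoës (2016)). Its proof borrows from Harremoës and Tusnády (2012) the idea of comparing a transformed gamma law with a normal law through their density ratio. Our contribution is the observation that a single scale loses nothing in this theorem, and the short proof that results.

Sections 2.1 and 2.2 introduce the estimator and the assumptions. The results are stated and compared with those of WS in Section 2.3. All proofs are in the Appendix.

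## 2. The Limit Theorem

### 2.1. The estimator

Let $X_1,\dots,X_n$ be the observed squared radii, independent and with density $g$, which vanishes outside $[0,1]$. The estimator is

$$f_n(t)=\frac{-2m}{nh^{3/2}\pi}\sum_{i=1}^nK\left(\frac{t-X_i}{h}\right),$$

where $K(x)=\int_0^\infty y^{-1/2}K_0'(y+x)\,dy$ for an ordinary kernel $K_0$. This particular form of $K$ plays no role below. Fix $0<a<b<1$, and write $\|\cdot\|$ for the sup-norm on $[a,b]$ and $\|\cdot\|_p$ for the norm of $L_p(\mathbb R)$. The process of interest is

$$Y_n(t)=-\frac{n^{1/2}h\pi}{2mg(t)^{1/2}}\,[f_n(t)-E\{f_n(t)\}],\quad t\in[a,b].$$

With $k_t(x)=h^{-1/2}K\{(t-x)/h\}$, one has $Y_n(t)=S(t)/g(t)^{1/2}$, where

$$S(t)=n^{-1/2}\left\{\sum_{i=1}^nk_t(X_i)-n\int k_tg\right\}. \tag{2.1}$$

### 2.2. Assumptions

Throughout, $C$ denotes finite constants that depend only on $K$, $g$, $a$ and $b$, and that may change from line to line.

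*Assumption on the kernel:*

**(K)** $K$ is locally absolutely continuous, not identically zero, and
$$\int\{|K(x)|+K'(x)^2+|x|^{1/2}K(x)^2\}\,dx<\infty.$$

*Assumption on the problem:*

**(G)** $g$ is bounded, is bounded away from zero on $[a,b]$, and
$$|g(x)^{1/2}-g(t)^{1/2}|\le C|x-t|^{1/4},\quad x\in\mathbb R,\ t\in[a,b].$$

Under (K), the kernel is integrable and uniformly continuous, hence bounded and square integrable.

Both assumptions follow from those of WS. Their assumption (1b) makes $K$ differentiable, with $K\in L_1$, $K'\in L_2$, and $|x|^{1/2}K(x)$ bounded. Then $K$ is locally absolutely continuous and $|x|^{1/2}K^2\le C|K|$, which gives (K). Their condition $\int|K'(x)||x|^{1/2+\alpha}dx<\infty$ is not needed.

Their assumption (2a) makes $g^{1/2}$ Lipschitz on $[0,1]$ and bounded away from zero on $[a,b]$. This gives (G), since $|x-t|\ge\min(a,1-b)$ for $x\notin[0,1]$.

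### 2.3. Main results

**Theorem 1.** *Under assumptions* (K) *and* (G)*, and in particular under assumptions* (1b) *and* (2a) *of WS, if $h\to0$ and $nh/(\log n)^3\to\infty$, then, for each $x\in\mathbb R$,*

$$P\left(\left[2\log\left(\frac1h\right)\right]^{1/2}\left[\frac{\|Y_n\|}{C_{K,1}^{1/2}}-d_n\right]<x\right)\to\exp\{-2\exp(-x)\},$$

*where*

$$d_n=\left[2\log\left(\frac1h\right)\right]^{1/2}+\frac{\log\{C_{K,2}^{1/2}/(2\pi)\}}{[2\log(1/h)]^{1/2}},$$

$$C_{K,1}=\int K(x)^2\,dx,\qquad C_{K,2}=\frac{(b-a)^2}{C_{K,1}}\int K'(x)^2\,dx.$$

In WS, the constant $C_{K,2}$ is printed with $b-a$ in place of $(b-a)^2$. Their own argument also requires the square, because the stationary process in their last step has its time multiplied by $b-a$. With the printed constant, Theorem 1 shows that the limit is $\exp\{-2(b-a)^{1/2}e^{-x}\}$. The effect is small and conservative: on $[0.1,0.9]$, a nominal level of 90% becomes 91.0%.

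The proof consists of a univariate inequality, one decomposition of the error, and a union bound. It needs no dyadic scheme, Brownian bridge, stochastic integration by parts, or chaining. It gives the approximation error

$$O_p\left(\{(nh)^{-1/3}+h^{1/4}\}\{\log(1/h)\}^{1/2}\right).$$

The first term is generally larger than the KMT error $(nh)^{-1/2}\log n$, but it becomes negligible under the same bandwidth conditions.

Unlike assumption (2a) of WS, assumption (G) is easily checked in terms of $f$.

**Corollary 1.** *If $f$ is bounded and $\int_b^1f>0$, then* (G) *holds. Theorem 1 therefore applies to every such $f$, under* (K) *and the stated bandwidth conditions.*

This covers all nine densities in the simulations of WS, including the four that violate their assumptions. The corollary concerns $f_n-E(f_n)$ only. Confidence bands for $f$ itself still require control of the bias, as in WS.

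## Appendix: Proof of Theorem 1

We couple $Y_n$ directly with a stationary Gaussian process $Z_n$. Put

$$L=\log(1/h),\qquad\sigma=(nh)^{-1/3}+h^{1/4}.$$

For large $n$, one has $0<L\le\log n$, so the bandwidth conditions give

$$L^3/(nh)\to0,\qquad\sigma L\to0. \tag{A.1}$$

### A.1. Coupling one Poisson variable

Let $\Phi$ be the standard normal distribution function.

**Lemma 1.** *Let $\eta$ be standard normal, and let $F$ be the Poisson distribution function with mean $\mu>0$. Put $Q=F^{-1}\{\Phi(\eta)\}$ and $D=Q-\mu-\mu^{1/2}\eta$. Then, almost surely,*

$$-2\le D\le\frac12+\frac{\eta^2}4,$$

*and $Ee^{sD}\le e^{11s^2}$ for $|s|\le1$.*

*Proof.* We use two elementary facts. First, if the ratio of two densities, or of two mass functions, is nondecreasing, then the law in the numerator is stochastically larger. Second, two nondecreasing functions of $\eta$ that are stochastically ordered are ordered almost surely, because each equals its own quantile function at $\Phi(\eta)$.

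For the lower bound, let $\nu$ be the density of $V=\mu+\mu^{1/2}\eta$. The mass function of $\lfloor V\rfloor-1$ is $q_l=\int_{l+1}^{l+2}\nu$, $l\in\mathbb Z$. For $l\ge1$ and $v\ge l+1$,

$$\frac{\nu(v)}{\nu(v-1)}=\exp\left(1-\frac{v-1/2}{\mu}\right)\le e^{1-l/\mu}\le\frac\mu l=\frac{P(Q=l)}{P(Q=l-1)}.$$

Hence $P(Q=l)/q_l$, which vanishes for $l<0$, is nondecreasing in $l$. It follows that $Q\ge\lfloor V\rfloor-1\ge V-2$.

For the upper bound, fix an integer $l\ge1$. Let $\Gamma$ be a sum of $l$ independent standard exponential variables, and put $c=(l-1/2)^{1/2}$. The ratio of the densities of $\Gamma^{1/2}$ and $c+\eta/2$ vanishes for $v\le0$. For $v>0$, it is proportional to $v^{2l-1}\exp\{-v^2+2(v-c)^2\}$, whose logarithmic derivative is $2(v-c)^2/v\ge0$. Therefore,

$$P(Q\ge l)=P(\Gamma^{1/2}\le\mu^{1/2})\le P(c+\eta/2\le\mu^{1/2})=P\{(\mu^{1/2}+\eta/2)_+^2+1/2\ge l\},$$

where the last step uses the symmetry of $\eta$. It follows that

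$$Q\le(\mu^{1/2}+\eta/2)_+^2+1/2\le V+\eta^2/4+1/2.$$

Finally, $ED=0$ and $Ee^{|D|}\le e^2Ee^{\eta^2/4}=2^{1/2}e^2<11$. For $|s|\le1$, the exponential series gives $Ee^{sD}\le1+s^2Ee^{|D|}\le e^{11s^2}$. ∎

### A.2. The Gaussian process

Enlarge the probability space, extend the sample to an infinite i.i.d. sequence, and let $N$ be an independent Poisson variable with mean $n$. Then $X_1,\dots,X_N$ form a Poisson process with intensity $ng$. Write

$$\Pi(\phi)=n^{-1/2}\left\{\sum_{i=1}^N\phi(X_i)-n\int\phi g\right\}.$$

Divide $\mathbb R$ into intervals $I_j$ of length $w=h(nh)^{-1/3}$, and put $p_j=\int_{I_j}g$. Below, $j$ runs over the finitely many indices with $p_j>0$. The numbers $N_j$ of points of the Poisson process in the cells $I_j$ are independent and Poisson, with means $np_j$ and distribution functions $F_j$.

Using independent uniform variables $U_j$, define

$$\eta_j=\Phi^{-1}\{(1-U_j)F_j(N_j-1)+U_jF_j(N_j)\}.$$

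The $\eta_j$ are independent and standard normal, and $N_j=F_j^{-1}\{\Phi(\eta_j)\}$ almost surely. Thus the variables

$$D_j=N_j-np_j-(np_j)^{1/2}\eta_j$$

are independent, and Lemma 1 applies to each of them.

The functions $e_j=(g/p_j)^{1/2}\mathbf 1_{I_j}$ are orthonormal in $L_2(\mathbb R)$. Take an independent Gaussian white noise $W_0$ on $\mathbb R$, and replace its coordinates along the $e_j$ with the $\eta_j$:

$$W(\phi)=W_0(\phi)+\sum_j\{\eta_j-W_0(e_j)\}\int\phi e_j.$$

Then $W$ is again a white noise, and $W(e_j)=\eta_j$. Define

$$Z_n(t)=W(k_t),\qquad\Delta(t)=S(t)-g(t)^{1/2}Z_n(t).$$

### A.3. The error at one point

Fix $t\in[a,b]$ and write $k=k_t$. Let $\bar k$ be the step function that equals, on each cell $I_j$, the average $\bar k_j$ of $k$ over that cell. The Cauchy–Schwarz inequality on each cell gives

$$w\sum_j\bar k_j^2\le\|K\|_2^2,\qquad\|k-\bar k\|_2\le w\|k'\|_2=(nh)^{-1/3}\|K'\|_2. \tag{A.2}$$

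By linearity, $\Delta(t)=R_1+R_2+R_3+R_4$, where

$$\begin{aligned}R_1&=S(t)-\Pi(k),&\qquad R_2&=\Pi(k-\bar k),\\ R_3&=\Pi(\bar k)-W(\bar kg^{1/2}),&\qquad R_4&=W\{\bar kg^{1/2}-k\,g(t)^{1/2}\}.\end{aligned}$$

We claim that, for $i=1,\dots,4$,

$$Ee^{\theta R_i}\le2e^{C\theta^2\sigma^2}\quad\text{whenever}\quad|\theta|\le\frac{(nh)^{1/2}}{2\|K\|_\infty}. \tag{A.3}$$

For such $\theta$, the functions $|\theta|n^{-1/2}|k|$ and $|\theta|n^{-1/2}|\bar k|$ are at most $1/2$. We use the inequalities $e^y\le1+2y$ for $0\le y\le1$, and $e^y-1-y\le y^2$ for $|y|\le1$.

*The sample size.* Up to sign, $R_1$ is the sum of the $|N-n|$ terms $n^{-1/2}k(X_i)$ with $\min(n,N)<i\le\max(n,N)$. Put $s=2|\theta|n^{-1/2}\int|k|g$. Then $s\le1$, and $ns^2\le C\theta^2h$, because $\|k\|_1=h^{1/2}\|K\|_1$. Conditioning on $N$, one obtains

$$Ee^{\theta R_1}\le E(1+s)^{|N-n|}\le Ee^{s(N-n)}+Ee^{-s(N-n)}\le2e^{ns^2}\le2e^{C\theta^2h}.$$

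*The variation within cells.* Put $\psi=\theta n^{-1/2}(k-\bar k)$, so that $|\psi|\le1$. The exponential formula for a Poisson process and (A.2) give

$$\log Ee^{\theta R_2}=n\int(e^\psi-1-\psi)g\le\theta^2\int(k-\bar k)^2g\le C\theta^2(nh)^{-2/3}.$$

*The cell counts.* Since $W(\bar kg^{1/2})=\sum_j\bar k_jp_j^{1/2}\eta_j$, one has $R_3=n^{-1/2}\sum_j\bar k_jD_j$. Independence, Lemma 1 and (A.2) give

$$\log Ee^{\theta R_3}\le\frac{11\theta^2}{n}\sum_j\bar k_j^2\le\frac{C\theta^2}{nw}=C\theta^2(nh)^{-2/3}.$$

*The Gaussian term.* The variable $R_4$ is centered and normal. By (G), (A.2) and (K), its variance is at most

$$2\int(\bar k-k)^2g+C\int k(x)^2|x-t|^{1/2}\,dx\le C\{(nh)^{-2/3}+h^{1/2}\}.$$

These four bounds prove (A.3).

### A.4. The uniform error

Take $\theta=\pm L^{1/2}/\sigma$. This is admissible in (A.3) for large $n$, because $|\theta|(nh)^{-1/2}\le\{L^3/(nh)\}^{1/6}\to0$. With $C$ as in (A.3) and $M=C+6$, Markov's inequality gives

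$$P(|R_i|>M\sigma L^{1/2})\le4e^{(C-M)L}=4h^6.$$

The grid $\mathcal T=(a+h^5\mathbb Z)\cap[a,b]$ has at most $2h^{-5}$ points. By the union bound,

$$P\left(\max_{t\in\mathcal T}|\Delta(t)|>4M\sigma L^{1/2}\right)\le32h\to0. \tag{A.4}$$

Between grid points, a crude bound suffices. The derivative $\dot k_t=\partial k_t/\partial t$ satisfies $\|\dot k_t\|_2=h^{-1}\|K'\|_2$. Choose the absolutely continuous version $Z_n(t)=W(k_a)+\int_a^tW(\dot k_s)\,ds$. The process $S$ is also absolutely continuous, and $S'(t)$ is given by (2.1) with $\dot k_t$ in place of $k_t$. Both derivatives have second moments at most $Ch^{-2}$, so

$$\Lambda=|Z_n(a)|+\left(\int_a^bZ_n'(t)^2\,dt\right)^{1/2}+\left(\int_a^bS'(t)^2\,dt\right)^{1/2}=O_p(h^{-1}).$$

By the Cauchy–Schwarz inequality, $\|Z_n\|\le\Lambda$, and the increments of $S$ and $Z_n$ between $t$ and $t'$ are at most $\Lambda|t-t'|^{1/2}$. With (G), this gives

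$$|\Delta(t)-\Delta(t')|\le C\Lambda|t-t'|^{1/4},\quad t,t'\in[a,b].$$

Hence $\|\Delta\|\le\max_{\mathcal T}|\Delta|+O_p(h^{1/4})$. Since $Y_n-Z_n=\Delta/g^{1/2}$, and $g$ is bounded away from zero on $[a,b]$, it follows from (A.4) and (A.1) that

$$\|Y_n-Z_n\|=O_p(\sigma L^{1/2})=o_p(L^{-1/2}). \tag{A.5}$$

### A.5. The limit law

We now use the following classical result (Leadbetter, Lindgren and Rootzén (1983, Theorem 11.1.5)). WS use the version in Corollary A1 of Bickel and Rosenblatt (1973).

> Let $\xi$ be a centered stationary Gaussian process with continuous paths. Suppose that its covariance satisfies $r(s)=1-\lambda s^2/2+o(s^2)$ as $s\to0$, with $\lambda>0$, and $r(s)\log s\to0$ as $s\to\infty$. If $T,u\to\infty$ and $T\lambda^{1/2}(2\pi)^{-1}e^{-u^2/2}\to\tau\in(0,\infty)$, then $P(\sup_{[0,T]}|\xi|\le u)\to e^{-2\tau}$.

The process $\xi(s)=C_{K,1}^{-1/2}Z_n(a+hs)$ is stationary, and its covariance

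$$r(s)=C_{K,1}^{-1}\int K(v)K(v+s)\,dv$$

does not depend on $n$. Since $K'\in L_2$, one has, as $s\to0$,

$$1-r(s)=\frac{\|K(\cdot+s)-K\|_2^2}{2C_{K,1}}=\frac{\lambda s^2}2+o(s^2),\qquad\lambda=\frac{\|K'\|_2^2}{C_{K,1}}>0.$$

For $s>0$, at least one of $|v|$ and $|v+s|$ is at least $s/2$. Therefore, by (K),

$$|r(s)|\le C\left\{\int_{|v|\ge s/2}K(v)^2\,dv\right\}^{1/2}\le Cs^{-1/4}.$$

Take $T=(b-a)/h$ and $u=d_n+x(2L)^{-1/2}$. Then $u^2/2=L+\log\{C_{K,2}^{1/2}/(2\pi)\}+x+o(1)$, and so

$$\frac{T\lambda^{1/2}}{2\pi}\,e^{-u^2/2}\to\frac{(b-a)\lambda^{1/2}}{C_{K,2}^{1/2}}\,e^{-x}=e^{-x}.$$

Thus $(2L)^{1/2}(C_{K,1}^{-1/2}\|Z_n\|-d_n)$ converges in law to the continuous distribution function $\exp(-2e^{-x})$. By (A.5), the same holds with $Y_n$ in place of $Z_n$. This proves Theorem 1. ∎

### A.6. Proof of Corollary 1

By (1.1), $g\le\|f\|_\infty/m$, and $g(y)\ge(2m)^{-1}\int_b^1f>0$ for $0\le y\le b$. For $0\le y<y'$,

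$$|g(y)-g(y')|\le\frac{\|f\|_\infty}{2m}\int\left|\frac{\mathbf 1_{\{x>y\}}}{|x-y|^{1/2}}-\frac{\mathbf 1_{\{x>y'\}}}{|x-y'|^{1/2}}\right|dx=\frac{2\|f\|_\infty}{m}(y'-y)^{1/2}.$$

Since $|g(x)^{1/2}-g(t)^{1/2}|\le|g(x)-g(t)|^{1/2}$, the inequality in (G) holds for $x\ge0$. For $x<0$, it holds because $g$ is bounded and $|x-t|\ge a$. ∎
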